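# Packing rooted k-connections in digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank showed that the cheapest rooted $k$-edge-connected and rooted $k$-node-connected subgraph problems are both matroid intersection problems. In the edge version, Edmonds' branching theorem also gives a cut condition for the existence of $\ell$ edge-disjoint solutions. We show that the analogy breaks down here. For every $k\ge3$ and $\ell\ge2$, the cut condition that characterizes fractional packings of rooted $k$-node-connected spanning subgraphs does not guarantee $\ell$ edge-disjoint ones. Moreover, for every fixed $k\ge 3$ it is NP-complete to decide whether two such subgraphs exist, even in simple digraphs that satisfy the cut condition. The case $k=2$ remains open. We also answer a question left open by Frank: the polyhedron of covers of a positively intersecting supermodular set-function need not be a submodular flow polyhedron.

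## 1 Introduction

Let $D=(V,A)$ be a loopless digraph with a root $r$ that no edge enters, and put $U:=V-r$. Parallel edges are allowed unless $D$ is called simple. A set $F\subseteq A$ is **rooted $k$-connected** if it contains $k$ openly disjoint paths from $r$ to each node of $U$. Parallel edges leaving $r$ count as openly disjoint paths. If edge-disjoint paths are required instead, $F$ is **rooted $k$-edge-connected**.

For minimum cost problems these two notions behave alike. Frank and Tardos [8] found a cheapest rooted $k$-connected subgraph by submodular flows. Frank [7] proved that the minimal solutions of either problem are the common bases of two matroids, and he described the associated polyhedra.

The edge version also has a packing theorem. By Edmonds' theorem [5], a rooted $k\ell$-edge-connected digraph has $k\ell$ disjoint spanning arborescences. Hence $D$ has $\ell$ disjoint rooted $k$-edge-connected edge sets exactly when it is rooted $k\ell$-edge-connected.

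We study the node version of this statement. A **$(k,\ell)$-packing** is a family of $\ell$ pairwise disjoint rooted $k$-connected subsets of $A$. Deleting a node destroys at most one of $k$ openly disjoint paths. Therefore the following **$(k,\ell)$-cut condition** is necessary:

$$D-W \text{ is rooted } (k-|W|)\ell\text{-edge-connected for every } W\subseteq U \text{ with } |W|<k. \tag{1}$$

There are good reasons to expect (1) to be sufficient. For $\ell=1$ this is Menger's theorem, and for $k=1$ it is Edmonds' theorem. The analogous statement for a single pair of nodes in a graph is the mixed Menger theorem of Egawa, Kaneko and Matsumoto [6]. Finally, by [7, Corollary 4.11], condition (1) holds exactly when the constant vector $1/\ell$ is a convex combination of incidence vectors of rooted $k$-connected sets. So (1) characterizes fractional packings. Nevertheless, we prove the following.

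**Theorem 1.1.** *For all $k\ge3$ and $\ell\ge2$, there is a digraph on $k+7$ nodes, with parallel edges, that satisfies the $(k,\ell)$-cut condition and has no $(k,\ell)$-packing.*

Unless NP = co-NP, no other good characterization can replace (1).

**Theorem 1.2.** *For every fixed $k\ge3$, it is NP-complete to decide whether a digraph has a $(k,2)$-packing. This holds even for simple digraphs that satisfy the $(k,2)$-cut condition.*

Several earlier results are related. Packing common bases of two matroids is hard in general, as Bérczi and Schwarcz [2] proved. Hörsch, Kaiser and Kriesell [9] showed that it is hard already for a graphic matroid and a partition matroid. Branchings form an important tractable case, and packing theorems are known for several of their generalizations (see, for example, [14]). Packing directed Steiner trees is NP-hard [13], but there even the minimum cost problem is hard.

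A different node version of Edmonds' theorem asks for $k$ independent arborescences in a rooted $k$-connected digraph. It holds for $k=2$ (Whitty [15]) and fails for $k\ge3$ (Huck [10]). Theorems 1.1 and 1.2 are closest in form to the results of Durand de Gevigney [4] on $k$-connected orientations.

Our constructions rest on the classical example of Davies and McDiarmid [3], in which the circuit matroid of $K_4$ is paired with the partition of $K_4$ into perfect matchings. Edmonds' theorem excludes this obstruction for arborescences. We show that six nodes can reproduce it once node-cuts of size two matter.

Our last result concerns the general covering framework of [7]. A set-function $p:2^V\to\mathbf Z$ is **intersecting supermodular** if

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y) \tag{2}$$

whenever $X\cap Y\neq\emptyset$. It is **positively intersecting supermodular** if (2) is required only when, in addition, $p(X)>0$ and $p(Y)>0$. Let $\varrho_x(X)$ and $\delta_x(X)$ denote the sums of $x$ over the edges entering and leaving $X$. For an upper bound $g$ on the edges, consider

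$$R:=\{x\in\mathbf R^A:\ 0\le x\le g,\ \ \varrho_x(X)\ge p(X)\text{ for every }X\subset V\}. \tag{3}$$

When feasible, this system is totally dual integral for both classes of functions [7, Theorem 1.1]. Schrijver [12] proved that $R$ is a submodular flow polyhedron if $p$ is intersecting supermodular. Frank [7, Section 1] recorded as open whether this extends to the larger class. It does not.

**Theorem 1.3.** *There are a digraph on seven nodes and a non-negative, positively intersecting supermodular function $p$ such that, for every upper bound $g\ge4$ (finite or infinite), the polyhedron* (3) *is not a submodular flow polyhedron.*

Section 2 collects facts about cuts. Theorems 1.1 and 1.2 are proved in Section 3. Section 4 proves Theorem 1.3 and can be read independently.

## 2 Preliminaries on node-cuts

For $F\subseteq A$, $u\in V$ and $X\subseteq U$, let $d_F(u,X)$ be the number of edges of $F$ from $u$ to $X$. For a positive integer $\ell$, define

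$$\gamma^\ell_F(X):=d_F(r,X)+\sum_{u\in U-X}\min\{\ell,\,d_F(u,X)\},$$

and write $\gamma_F:=\gamma^1_F$. Thus $\gamma_F(X)$ counts the root edges entering $X$ and the in-neighbours of $X$ in $U-X$.

By Menger's theorem (see [7, Proposition 2.3]), $F$ is rooted $k$-connected if and only if $\gamma_F(X)\ge k$ for every non-empty $X\subseteq U$.

The value $\gamma^\ell_A(X)$ is the minimum, over $W\subseteq U-X$, of $\ell|W|$ plus the number of edges entering $X$ in $D-W$. Hence (1) is equivalent to

$$\gamma^\ell_A(X)\ge k\ell\quad\text{for every non-empty }X\subseteq U. \tag{4}$$

**Proposition 2.1.** *Let $F_1,\dots,F_t\subseteq A$, and let $\lambda_1,\dots,\lambda_t\ge0$ have sum $\ell$. Suppose that $\sum_i\lambda_i d_{F_i}(u,v)\le d_A(u,v)$ for all $u\in V$ and $v\in U$. Then $\gamma_A^\ell(X)\ge\sum_i\lambda_i\gamma_{F_i}(X)$ for every $X\subseteq U$.*

*Proof.* For $u\in U-X$, the sum $\sum_i\lambda_i\min\{1,d_{F_i}(u,X)\}$ is at most $\ell$ and at most $d_A(u,X)$. For the root, $\sum_i\lambda_id_{F_i}(r,X)\le d_A(r,X)$. Add these inequalities. •

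**Proposition 2.2.** *Let $\gamma:=\gamma_F^\ell$, let $m$ be an integer, and let $\mathcal P$ be a partition of $U$. Suppose that*

(i) *$\gamma(P)=m$ for every part $P$,*

(ii) *$\gamma(X)\ge m$ for every non-empty subset $X$ of a part,*

(iii) *$\gamma(X)\ge m$ for every non-empty union $X$ of parts.*

*Then $\gamma(X)\ge m$ for every non-empty $X\subseteq U$.*

*Proof.* With $\chi_X$ denoting the characteristic function of $X$, we have

$$\gamma(X)+\ell|X|=d_F(r,X)+\sum_{u\in U}\min\{\ell,\ d_F(u,X)+\ell\chi_X(u)\}.$$

Each term of the sum is a concave function of a non-negative modular function of $X$. So $\gamma$ is submodular.

Suppose that $X$ is a maximal non-empty set with $\gamma(X)<m$. If $X$ meets a part $P$, then (i) and (ii) give

$$\gamma(X\cup P)\le\gamma(X)+\gamma(P)-\gamma(X\cap P)\le\gamma(X),$$

so $P\subseteq X$. Hence $X$ is a union of parts, contrary to (iii). •

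**Proposition 2.3.** *Suppose that every node of $U$ has in-degree $k\ell$. Then every $(k,\ell)$-packing is a partition of $A$. Each member has exactly $k$ edges entering each $v\in U$, and no two of these have a common tail in $U$.*

*Proof.* Each of the $\ell$ members $F$ satisfies $\gamma_F(\{v\})\ge k$, and only $k\ell$ edges enter $v$. •

The next proposition lets us concentrate on $k=3$.

**Proposition 2.4.** *Suppose that every node of $U$ has in-degree $3\ell$, and let $k\ge3$. Form $D^+$ by adding $k-3$ new nodes, each of which receives $k\ell$ edges from $r$ and sends $\ell$ edges to every node of $U$. Then $D^+$ has a $(k,\ell)$-packing if and only if $D$ has a $(3,\ell)$-packing. If $D$ satisfies the $(3,\ell)$-cut condition, then $D^+$ satisfies the $(k,\ell)$-cut condition.*

*Proof.* Consider a $(k,\ell)$-packing of $D^+$. By Proposition 2.3, each member contains exactly one edge from each new node to each node of $U$. So the new nodes contribute exactly $k-3$ to its value $\gamma(X)$ for $\emptyset\ne X\subseteq U$. Deleting them leaves a $(3,\ell)$-packing of $D$.

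Conversely, a $(3,\ell)$-packing of $D$ extends to $D^+$ by sharing each bundle of new parallel edges equally among the members.

For the last statement, a set containing a new node is entered by at least $k\ell$ root edges. For any other non-empty set, the new nodes add $(k-3)\ell$ to the left side of (4). •

## 3 Packing rooted k-connected subgraphs

### 3.1 A block of six nodes

A **block** is a set $K=\{v_1,v_2,v_3,v_4,z_1,z_2\}\subseteq U$. Each of its nodes has two **fixed tails**, one **inner tail** and a **label**, as in the table. The labels are the six edges of the undirected complete graph $K_4$ on $v_1,\dots,v_4$.

| node | fixed tails | inner tail | label |
|---|---|---|---|
| $v_1$ | $z_1,z_2$ | $v_2$ | $v_1v_2$ |
| $v_2$ | $z_1,z_2$ | $v_3$ | $v_2v_3$ |
| $v_3$ | $z_1,z_2$ | $v_4$ | $v_3v_4$ |
| $v_4$ | $z_1,z_2$ | $v_1$ | $v_4v_1$ |
| $z_1$ | $z_2,v_1$ | $v_3$ | $v_1v_3$ |
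| $z_2$ | $z_1,v_2$ | $v_4$ | $v_2v_4$ |

Every row has the following property.

(∗) A node and its two fixed tails together consist of $z_1$, $z_2$ and one end of the label. The inner tail is the other end of the label.

We call $\{v_1,v_3\}$, $\{v_2,v_4\}$ and $\{z_1,z_2\}$ the **opposite pairs**. Their labels form the three perfect matchings of $K_4$. An edge with head $w\in K$ is **inner** if it comes from the inner tail of $w$, and **outer** if it comes from $U-K$.

**Lemma 3.1.** *Suppose that each node of $K$ is entered by exactly three edges of $F$: one from each fixed tail, and a third that is inner or outer. Let $I$ be the set of nodes whose third edge is inner.*

(i) *If the labels of $I$ contain a circuit, then $\gamma_F(X)=2$ for some non-empty $X\subseteq K$.*

(ii) *If the labels of $I$ form a spanning tree of $K_4$, and the three outer edges have distinct tails, then $\gamma_F(X)\ge3$ for every non-empty $X\subseteq K$.*

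*Proof.* For $X\subseteq K$, let $N(X)$ consist of $X$ and the nodes of $K$ that send an edge of $F$ to $X$.

(i) Let $X\subseteq I$ be a set whose labels form a circuit. By (∗), $N(X)$ consists of $z_1$, $z_2$ and the $|X|$ nodes of that circuit. No outer edge enters $X$. Hence $\gamma_F(X)=|N(X)|-|X|=2$.

(ii) By (∗), $N(X)$ contains $z_1$, $z_2$ and at least one $v_i$. It also contains both ends of each label of $X\cap I$. These labels form a forest, so $|N(X)|\ge|X\cap I|+3$. The outer edges entering $X$ have $|X-I|$ distinct tails. Therefore

$$\gamma_F(X)=|N(X)|-|X|+|X-I|\ge3.\quad •$$

### 3.2 The cut condition is not sufficient

*Proof of Theorem 1.1.* By Proposition 2.4, it suffices to give an example for $k=3$ on ten nodes in which every node of $U$ has in-degree $3\ell$.

Take the root $r$, a block $K$, and nodes $q_1,q_2,q_3$, one for each opposite pair. Each $q_j$ receives $3\ell$ edges from $r$. For $w\in K$, put $m(w):=\ell-1$ if the label of $w$ contains $v_1$, and $m(w):=1$ otherwise. The node $w$ receives

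- $\ell$ edges from each of its fixed tails,
- $m(w)$ edges from its inner tail,
- $\ell-m(w)$ edges from the node $q_j$ of its opposite pair.

Exactly one edge of each perfect matching of $K_4$ contains $v_1$. So each $q_j$ has out-degree $\ell$.

For $i=1,\dots,4$, define $F_i$ as follows. At each $q_j$, take three root edges. At $w\in K$, take one edge from each fixed tail, together with an inner edge if the label of $w$ contains $v_i$ and an outer edge otherwise.

The labels of the nodes with an inner edge form a star. The other three labels form a triangle, which meets each perfect matching once. So the outer edges have distinct tails, and Lemma 3.1(ii) applies to the subsets of $K$. Every set containing some $q_j$ is entered by at least three root edges of $F_i$. Thus $F_i$ is rooted 3-connected.

Let $\lambda_1:=\ell-3/2$ and $\lambda_2=\lambda_3=\lambda_4:=1/2$. These numbers sum to $\ell$, and a node $w$ with label $v_iv_j$ has $m(w)=\lambda_i+\lambda_j$. Hence $\sum_i\lambda_id_{F_i}(u,v)=d_A(u,v)$ for all $u,v$. Proposition 2.1 now gives (4).

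Suppose that a $(3,\ell)$-packing exists, and let $F$ be a member. By Proposition 2.3, $F$ has one edge from each fixed tail at each node of $K$. So it has the form assumed in Lemma 3.1.

Since $\gamma_F(K)\ge3$, the set $F$ contains an edge leaving each $q_j$. The same holds for all $\ell$ members, so $F$ contains exactly one such edge for each $j$. The labels of $I$ therefore include exactly one edge of each perfect matching. Such a set is a star or a triangle, and Lemma 3.1(i) excludes a triangle.

Let $n_i$ be the number of members whose star has centre $v_i$. Counting the inner edges at the nodes labelled $v_2v_3$, $v_2v_4$ and $v_3v_4$, we obtain

$$n_2+n_3=n_2+n_4=n_3+n_4=1.$$

These equations have no integer solution. •

### 3.3 Networks of blocks

For the rest of Section 3 let $\ell=2$, and regard the two members of a packing as red and blue. We first reduce an auxiliary colouring problem, which involves only edge-connectivity, to the packing problem.

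A **scheme** is a loopless digraph $H$ on a node set $N+r$ in which no edge enters $r$ and exactly six edges enter each node of $N$. At each node of $N$ these six edges are grouped into three **couples**. At most one of the three couples is marked as **tied**, and a tied couple must consist of two parallel edges.

In a red-blue colouring of the edges, a couple is red, blue or mixed. The colouring is **admissible** if

(a) every node of $N$ has one red, one blue and one mixed couple,

(b) every tied couple is mixed,

(c) every non-empty $X\subseteq N$ is entered by at least three edges of each colour.

**Lemma 3.2.** *From a scheme $H$ one can construct in polynomial time a digraph $D$ with the following properties.*

(i) *Every node of $U$ has in-degree $6$, and $d_A(u,v)\le2$ for all $u,v\in U$.*

(ii) *$D$ has a $(3,2)$-packing if and only if $H$ has an admissible colouring.*

(iii) *If $H$ is rooted $6$-edge-connected, then $D$ satisfies the $(3,2)$-cut condition.*

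*Proof.* For each $h\in N$, take a block $K_h$. Assign the six edges $e$ entering $h$ to distinct nodes $w_e\in K_h$ so that couples correspond to opposite pairs.

For each edge $e$ of $H$, introduce a node $q_e$, called its **port**. The two edges of a tied couple share one port, and all other ports are distinct. The edges of $D$ are as follows.

- If $e$ leaves $r$, its port receives six edges from $r$. We call it a root port.
- If $e$ leaves $h\in N$, its port receives two edges from each of the nodes $z_1,z_2,v_1$ of $K_h$.
- Each $w_e$ receives two edges from each fixed tail, one inner edge, and the outer edge $q_ew_e$.

This gives (i). Let $B_h$ consist of $K_h$ and the ports of the edges leaving $h$. The sets $B_h$ and the singletons of the root ports form a partition $\mathcal P$ of $U$. For $X\subseteq N$, put $B(X):=\bigcup_{h\in X}B_h$. By construction,

$$\text{the edges of }D\text{ entering }B(X)\text{ are the edges }q_ew_e\text{ for which }e\text{ enters }X. \tag{5}$$

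Suppose first that $D$ has a $(3,2)$-packing. Give each edge $e$ of $H$ the colour of $q_ew_e$. By Proposition 2.3, the two edges from a fixed tail have different colours. Hence so do the inner and the outer edge at each node of a block.

Colour each label of $K_h$ like the corresponding inner edge. By Lemma 3.1(i), both colour classes of $K_4$ are forests, so both are spanning trees. The complement of a star is a triangle, so both are paths. A spanning path of $K_4$ contains two edges of one perfect matching, one edge of another, and no edge of the third. This proves (a).

Exactly three edges of each colour enter $K_h$, so the three tails in each colour must be distinct. This proves (b). Property (c) follows from (5).

For the converse, take any colouring of $H$ that satisfies (a) and (b). Give $q_ew_e$ the colour of $e$, and give the inner edge at $w_e$ the other colour. Split each bundle of parallel edges of $D$ equally between the colours. Let $F$ be either colour class.

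**Claim 3.3.** *The function $\gamma_F$ satisfies conditions* (i) *and* (ii) *of Proposition 2.2 with $m=3$.*

*Proof.* This is clear for a root port. Consider a part $B_h$. By (a), the labels of the inner edges of $F$ in $K_h$ consist of a perfect matching and one more edge, so they form a spanning tree. By (b), the three outer edges of $F$ have distinct tails. Hence $\gamma_F(B_h)=3$.

Let $\emptyset\ne X\subseteq B_h$. If $X$ contains only ports, it has the three in-neighbours $z_1,z_2,v_1$. Otherwise Lemma 3.1(ii) gives $\gamma_F(X\cap K_h)\ge3$. Since $H$ is loopless, no port in $B_h$ sends an edge to $K_h$. So $\gamma_F(X)\ge\gamma_F(X\cap K_h)$. •

Now suppose that (c) holds as well. A union of parts that contains a root port is entered by at least three root edges of $F$. Any other union of parts has the form $B(X)$. By (b), each port is the tail of at most one edge of $F$. So (5) and (c) give $\gamma_F(B(X))\ge3$. By Proposition 2.2, $F$ is rooted 3-connected. This proves (ii).

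For (iii), note that a colouring satisfying (a) and (b) always exists, since each node has at most one tied couple. Claim 3.3 and Proposition 2.1 then give $\gamma_A^2(X)\ge6$ for every non-empty subset $X$ of a part.

Ports have out-degree at most two. So by (5), $\gamma_A^2(B(X))$ equals the number of edges of $H$ entering $X$. This number is $6$ when $|X|=1$, and at least $6$ for every non-empty $X$. A root port has value $6$, and every set containing one has value at least $6$. Proposition 2.2, with $m=6$, gives (4). • •

### 3.4 NP-completeness

By a theorem of Lovász [11], the following problem is NP-complete. Given a set of points and a family of 3-element subsets, called triples, can the points be coloured red and blue so that no triple is monochromatic? Call such a colouring **proper**. We may assume that every point lies in a triple.

**Lemma 3.4.** *From a family of triples one can construct in polynomial time a rooted $6$-edge-connected scheme that has an admissible colouring if and only if the points have a proper colouring.*

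*Proof.* We first build an undirected graph $G$ on a node set $N$.

For a point $s$ lying in $d$ triples, take a rooted tree $T_s$ with $d$ leaves in which every non-leaf has two children. If $d=1$, this tree is a single node. Associate its leaves with the triples containing $s$. Take one further node for each triple. Whenever $s$ lies in a triple $C$, add a **wire**. This is a path $t_0t_1t_2t_3t_4$ in which $t_0$ is the leaf of $T_s$ associated with $C$, the nodes $t_1,t_2,t_3$ are new, and $t_4$ is the node of $C$.

We define $H$ by listing the couples that enter each node.

- A tree node has a tied couple and an **upper** couple, both from its parent, or both from $r$ if it has no parent. Its third couple is the **lower** one. For a non-leaf, it consists of one edge from each child. For a leaf $t_0$, it consists of two edges from $t_1$.
- For $i=1,2,3$, the wire node $t_i$ has a tied couple from $r$, an upper couple from $t_{i-1}$, and a lower couple from $t_{i+1}$.
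- The node of a triple has one couple from the node $t_3$ of each of its three wires. None of these is tied.

Every edge of $H$ inside $N$ runs along an edge of $G$. A tree edge of $G$ carries five edges of $H$, and a wire edge carries four.

**Claim 3.5.** *Give the edges of $G$ non-negative weights at most $3$, with weight at most $2$ on the edges $t_0t_1$, $t_1t_2$, $t_2t_3$ of every wire. Then the edges induced by a non-empty $X\subseteq N$ have total weight at most $3(|X|-1)$.*

*Proof.* For each wire lying wholly in $X$, delete its edge $t_3t_4$ and add $1$ to the weight of each of its other three edges. The total weight induced by $X$ does not decrease, and all weights remain at most $3$. Every circuit of $G$ contains a whole wire, so the remaining edges induced by $X$ form a forest. •

Give each edge of $G$ half the number of edges of $H$ that it carries. The claim shows that a non-empty $X\subseteq N$ induces at most $6(|X|-1)$ edges of $H$. All in-degrees in $N$ are $6$, so at least six edges enter $X$. Thus $H$ is rooted 6-edge-connected.

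Under (a), each node of $N$ is entered by three edges of each colour. So (c) is then equivalent to

(c′) every non-empty $X\subseteq N$ induces at most $3(|X|-1)$ edges of each colour.

Suppose that $H$ has an admissible colouring. By (c′), no edge of $G$ carries four edges of the same colour. At a node with a tied couple, (a) and (b) show that the upper and lower couples are monochromatic and have different colours. Call the colour of the lower couple the **value** of the node.

Let $t'$ be a child of $t$ in a tree. The tied and upper couples of $t'$ together contain three edges whose colour is not the value of $t'$. So the single edge from $t'$ to $t$ has the value of $t'$ as its colour. This edge belongs to the lower couple of $t$, and hence $t$ and $t'$ have the same value.

On a wire, the lower couple of $t_{i-1}$ and the upper couple of $t_i$ must have different colours for $i=1,2,3$. So $t_0,\dots,t_3$ have the same value. Colour each point $s$ by the common value of the nodes of $T_s$.

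The node of a triple has a red couple, coming from some $t_3$. The lower couple of this $t_3$ cannot also be red, so the triple contains a blue point. In the same way it contains a red point. The colouring of the points is proper.

Conversely, take a proper colouring of the points. Make all tied couples mixed. At the nodes of $T_s$ and at the nodes $t_1,t_2,t_3$ of its wires, give the lower couple the colour of $s$ and the upper couple the other colour. At the node of a triple, make the couple from the wire of one blue point red, the couple from the wire of one red point blue, and the third couple mixed.

Then (a) and (b) hold. Every edge of $G$ carries at most three edges of each colour, and the first three edges of every wire carry exactly two of each. Claim 3.5, applied to each colour, gives (c′). • •

*Proof of Theorem 1.2.* The problem is in NP, since rooted $k$-connectivity can be tested by flow computations.

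Given a family of triples, apply Lemma 3.4, Lemma 3.2 and Proposition 2.4 in turn. We obtain a digraph $D$ that satisfies the $(k,2)$-cut condition, and that has a $(k,2)$-packing exactly when a proper colouring exists. Every node of $U$ has in-degree $2k$, and $d_A(u,v)\le2$ for all $u,v\in U$.

It remains to remove parallel edges. Replace each $v\in U$ by a complete digraph on a set $Q_v$ of $2k$ nodes. Let the $2k$ old edges entering $v$ enter distinct nodes of $Q_v$. Let all old edges leaving $v$ leave one chosen node of $Q_v$. The resulting digraph $D'=(V',A')$ is simple.

Only old edges enter a set $\bigcup_{v\in X}Q_v$. So for any $F\subseteq A'$, the values $\gamma_F$ and $\gamma_F^2$ on this set equal the corresponding values on $X$ for the old edges of $F$. In particular, a $(k,2)$-packing of $D'$ restricts to one of $D$.

Conversely, take a $(k,2)$-packing of $D$. Colour each node of $Q_v$ like the old edge entering it, and each new edge like its tail. Let $F$ be the red class, and let $\emptyset\ne X\subseteq Q_v$.

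Each of the $k$ red nodes of $Q_v$ contributes to $\gamma_F(X)$. If it lies outside $X$, it is an in-neighbour of $X$. If it lies in $X$, its old edge enters $X$. By Proposition 2.3, no two of these old edges have a common tail other than $r$. So $\gamma_F(X)\ge k$, with equality for $X=Q_v$. Proposition 2.2, applied to the parts $Q_v$, shows that $F$ is rooted $k$-connected. The same argument applies to blue.

Finally, we check the cut condition. For $\emptyset\ne X\subseteq Q_v$, the nodes of $Q_v-X$ contribute at least $2k-|X|$ to $\gamma^2_{A'}(X)$. The $|X|$ old edges entering $X$ are counted in full, because at most two of them share a tail other than $r$. So $\gamma^2_{A'}(X)\ge2k$, with equality for $X=Q_v$. By Proposition 2.2, $D'$ satisfies (4). •

Each digraph in this reduction is rooted $k$-connected, so it has a $(k,1)$-packing. This gives the following consequence.

**Corollary 3.6.** *Fix $k\ge3$. Unless* P = NP, *no polynomial algorithm approximates the maximum number of edge-disjoint rooted $k$-connected spanning subgraphs within a factor smaller than $2$.* •

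## 4 Positively intersecting supermodular functions and submodular flows

We use the supermodular form of the definition of submodular flows, as in [7, Section 4.2].

Let $\hat D=(\hat V,A)$ be any digraph whose edges are identified with those of $D$. Let $\mathcal F$ be a family of subsets of $\hat V$, and let $\hat p:\mathcal F\to\mathbf R$. Whenever $Z,Z'\in\mathcal F$ satisfy $Z\cap Z'\ne\emptyset$ and $Z\cup Z'\ne\hat V$, we require that their intersection and union belong to $\mathcal F$ and that $\hat p$ satisfies (2) on them. A **submodular flow polyhedron** is the solution set of the inequalities

$$\varrho_x(Z)-\delta_x(Z)\ge\hat p(Z)\qquad(Z\in\mathcal F), \tag{6}$$

computed in $\hat D$, together with lower and upper bounds on the coordinates. The digraph $\hat D$ may be quite different from $D$, so the proof must exclude every choice of it.

### 4.1 The example

Let $V:=\{r,a_1,a_2,a_3,b,y,y'\}$. The digraph $D$ has one edge $uv$ for each ordered pair of distinct nodes with $v\ne r$. Put

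$$Y:=\{y\},\qquad X_1:=\{a_1,b,y,y'\},\qquad X_2:=\{a_2,b,y,y'\},\qquad X_3:=\{a_3,y,y'\}.$$

For $\emptyset\ne S\subseteq\{1,2,3\}$, let $X_S:=\bigcup_{i\in S}X_i$. In particular, $X_{\{1,2,3\}}=U$. Define

$$p(Y):=1,\qquad p(X_S):=2^{|S|-1},$$

and let $p$ be zero on all other sets. The values $1,2,4$ on unions of three sets follow T. Király's example of a positively intersecting supermodular function that is not the non-negative part of an intersecting supermodular one (see [1]). The extra set $Y$ serves to restrict the possible digraphs $\hat D$.

Let $\mathcal X$ be the family of the eight sets on which $p$ is positive. Comparable sets satisfy (2) trivially. If $X_S$ and $X_T$ are incomparable, then $|S\cup T|>\max\{|S|,|T|\}$, and so $p(X_S\cup X_T)\ge p(X_S)+p(X_T)$. Hence $p$ is positively intersecting supermodular.

Write $A(X)$ for the set of edges of $D$ entering $X$.

**Proposition 4.1.** *The sets $A(X)$ with $X\in\mathcal X$ are pairwise incomparable. If $X,X',W\in\mathcal X$ satisfy $X\subsetneq X'$ and $A(W)\subseteq A(X)\cup A(X')$, then $W=X$ or $W=X'$.*

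*Proof.* Every member of $\mathcal X$ contains $y$ and misses $r$. Suppose that $A(X)\subseteq A(X')$. The edges leaving $r$ show that $X\subseteq X'$, and the edges entering $y$ show that $X'\subseteq X$.

In the second statement, the same edges give $X\subseteq W\subseteq X'$. If both inclusions were proper, an edge from $X'-W$ to $W-X$ would enter $W$ but neither $X$ nor $X'$. •

### 4.2 Excluding all representations

*Proof of Theorem 1.3.* Suppose that $R$ is described by (6) and bounds on the coordinates. Write $\hat A(Z)$ for the set of edges entering $Z$ in $\hat D$.

Each $A(X)$ with $X\in\mathcal X$ has at least six edges. So the all-one vector lies in the interior of $R$, and $R$ is full-dimensional. By Proposition 4.1, the vector that is $0$ on $A(X)$ and $4$ elsewhere violates only one inequality of (3), namely the one for $X$. That inequality therefore defines a facet, and a positive multiple of it occurs in every finite description of $R$.

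This inequality is not a bound on one coordinate, and all coefficients in (6) are $0$ or $\pm1$. Consequently, for each $X\in\mathcal X$ there is a set $Z_X\in\mathcal F$ such that

$$\hat A(Z_X)=A(X),\qquad\text{no edge leaves }Z_X,\qquad\hat p(Z_X)=p(X).$$

Let $\mathcal L$ be the closure of these eight sets under union and intersection. The edge $ry$ enters every member of $\mathcal L$. So $\mathcal L\subseteq\mathcal F$, and $\hat p$ satisfies (2) on every pair from $\mathcal L$.

No edge leaves a member of $\mathcal L$. Thus each edge either enters a given member, is induced by it, or has no end in it.

**Claim 4.2.** *For every $Z\in\mathcal L$,*

$$\hat p(Z)\le\max\{p(X):X\in\mathcal X,\ A(X)\subseteq\hat A(Z)\},$$

*where the maximum of the empty set is $0$.*

*Proof.* Let $\beta$ denote the maximum. Put $x(ry):=\beta$, put $x:=0$ on the other edges of $\hat A(Z)$, and put $x:=4$ on all remaining edges. Then $x\in R$, and (6) gives $\hat p(Z)\le\beta$. •

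**Claim 4.3.** *Let $X\subsetneq X'$ be members of $\mathcal X$. Then $\hat A(Z_X\cap Z_{X'})$ equals $A(X)$ or $A(X')$.*

*Proof.* Put $E_1:=\hat A(Z_X\cap Z_{X'})$ and $E_2:=\hat A(Z_X\cup Z_{X'})$. Since no edge leaves any of the four sets involved,

$$\chi_{E_1}+\chi_{E_2}=\chi_{A(X)}+\chi_{A(X')}. \tag{7}$$

By Proposition 4.1, the only sets $A(W)$ with $W\in\mathcal X$ that can lie in $E_1$ or $E_2$ are $A(X)$ and $A(X')$.

The values of $\hat p$ on the intersection and the union sum to at least $p(X)+p(X')$, which exceeds $\max\{p(X),p(X')\}$. By Claim 4.2, each of $E_1$ and $E_2$ therefore contains $A(X)$ or $A(X')$. If both contained the same one, then (7) would make $A(X)$ and $A(X')$ comparable. So they contain different ones, and (7) forces equality. •

Call the pair $(X,X')$ **direct** if $\hat A(Z_X\cap Z_{X'})=A(X)$, and **inverted** otherwise. The type of a pair can be read from a single edge:

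(α) for $e\in A(X)-A(X')$, the pair is direct if and only if $Z_{X'}$ induces $e$;

(β) for $e\in A(X')-A(X)$, the pair is direct if and only if $e$ has no end in $Z_X$.

Indeed, an edge that enters exactly one of $Z_X$ and $Z_{X'}$ enters their intersection precisely when the other set induces it.

Fix $i\in\{1,2,3\}$. Applying (α) to an edge from $U-X_i$ to $y$ shows that $(X_i,U)$ has the same type as $(Y,U)$. Applying (β) to the edge $ra_i$ shows that $(Y,X_i)$ also has this type.

Reversing all edges of $\hat D$ and complementing all members of $\mathcal F$ leaves the system (6) unchanged and exchanges the two types. So we may assume that all the pairs $(Y,X_i)$ and $(X_i,U)$ are direct. Write $Z_i:=Z_{X_i}$. We obtain three facts.

- The edge $ra_i$ enters $Z_i$ and has no end in $Z_j$ for $j\ne i$. This follows from (β) for $(X_j,U)$.
- The edge $y'y$ is induced by each $Z_i$. This follows from (α) for $(Y,X_i)$.
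- The edge $by$ is induced by $Z_1$ and by $Z_2$. This also follows from (α).

Two applications of the supermodular inequality give

$$3=\sum_{i=1}^3\hat p(Z_i)\le\hat p(Z_1\cup Z_2)+\hat p\big((Z_1\cap Z_2)\cup Z_3\big)+\hat p(Z_1\cap Z_2\cap Z_3). \tag{8}$$

We bound the three terms on the right by Claim 4.2.

The edge $ra_3$ does not enter $Z_1\cup Z_2$, and every member of $\mathcal X$ that misses $a_3$ has $p$-value at most $2$. So the first term is at most $2$.

None of $ra_1$, $ra_2$, $by$ enters $(Z_1\cap Z_2)\cup Z_3$, while every member of $\mathcal X$ is entered in $D$ by one of these edges. So the second term is at most $0$.

None of $ra_1$, $ra_2$, $ra_3$, $y'y$ enters $Z_1\cap Z_2\cap Z_3$, and again every member of $\mathcal X$ is entered in $D$ by one of them. So the third term is at most $0$.

Thus (8) gives $3\le2$, a contradiction. • •

## 5 Conclusion

Rooted edge-connectivity and rooted node-connectivity have a common matroidal and polyhedral theory, but their packing problems differ. The edge version is governed by a cut condition for every $k$. In the node version the cut condition fails for every $k\ge3$, and deciding whether two disjoint solutions exist is NP-complete. We also showed that the totally dual integral system for covering a positively intersecting supermodular function can define a polyhedron outside the class of submodular flow polyhedra.

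These results do not settle the packing problem completely. For $k=2$ we have neither a proof that the cut condition suffices nor a counterexample; the block of Section 3.1 uses node-cuts of size two. The hardness proof covers only $\ell=2$. We also prove no approximate packing theorem. In particular, we do not know whether the $(k,\ell)$-cut condition always guarantees a $(k-1,\ell)$-packing.
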